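\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\op}[1]{\prescript{o}{}{#1}}
\newcommand{\one}{\mathbf 1}
\newcommand{\reals}{\mathbb R}
\newcommand{\uball}{\mathbb B}
\newcommand{\LL}{\mathbb L}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
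\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Convex integral functionals of BV processes without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute conjugates and subdifferentials of proper convex integral functionals on the space of adapted processes of essentially bounded variation (BV), paired with the regular processes. None of the semicontinuity, interiority or upper bound conditions of Pennanen and Perkki\"o is needed. The formulas involve a set-valued mapping that is defined path by path and a drift that exists for processes which need not be semimartingales. We also give necessary and sufficient conditions for the domain of the conjugate to consist of semimartingales, for it to consist of quasimartingales, and for the formula of Pennanen and Perkki\"o to hold. The proofs rest on an interchange rule obtained with Sellke's functional Steiner point.
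\end{abstract}

\section{Introduction}

Consider the convex functional
\[
Ef(x)=E\left[\int_{[0,T]}h_t(x_t)d\mu_t+k_0(x_0)+k_T(x_{T+})\right],
\]
where $x$ ranges over the space $\N^\infty$ of $\reals^d$-valued adapted left-continuous processes of essentially bounded variation, $\mu$ is an atomless optional measure and $h$, $k_0$ and $k_T$ are convex normal integrands. Pennanen and Perkki\"o \cite[Theorem~8]{pp18a} paired $\N^\infty$ with the regular processes and proved that
\begin{equation}\label{eq:pp}
(Ef)^*(v)=
\begin{cases}
E\left[J_{h^*}(-Dv)+k_0^*(v_{-\infty}-v_0)+k_T^*(v_T)\right] & \text{if $v\in\V^1_{qm}$},\\
+\infty & \text{otherwise}.
\end{cases}
\end{equation}
Here $\V^1_{qm}$ stands for the regular quasimartingales, $Dv$ is the drift measure of $v$ and $J_{h^*}$ is the usual integral functional of a measure; see \eqref{eq:J}. They assume that $\dom h$ is inner semicontinuous from the left, that paths of finite cost never leave $\cl\dom h$, that some element of $\N^\infty$ lies uniformly in the interior of $\dom h$, and that $h$ has an integrable upper bound near every bounded process which does so. This excludes equality constraints, constraint sets that shrink to a point, and even the smooth integrand $\exp(xW_t^2)$ with a Brownian motion $W$.

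Our main result, Theorem~\ref{thm:main}, gives the conjugate and the subdifferential of $Ef$ without any of these conditions. We only keep properness and the integrable affine lower bounds. Two things change in \eqref{eq:pp}. First, $h$ is restricted to the closure $\Gamma_t(\omega)$ of the set of values taken at time $t$ by the BV paths of finite cost. This set is computed for each $\omega$ separately, with no reference to the filtration or to expectations. Second, $v$ need not be a semimartingale, and $Dv$ is replaced by a drift that exists only in the directions along $\Gamma$.

We then determine the exact range of validity of \eqref{eq:pp}. The domain of $(Ef)^*$ consists of semimartingales if and only if almost every scenario has a Slater point of bounded variation. It consists of quasimartingales if and only if there is a Slater point in $\N^\infty$ (Theorem~\ref{thm:slater}). Formula \eqref{eq:pp} holds if and only if there is such a point and, at all but countably many times, $\cl\dom h_t$ is the closure of the set of points at which $h$ is integrable to the left of $t$ (Theorem~\ref{thm:iff}).

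Conjugates of integral functionals on continuous functions were found by Rockafellar \cite{roc71}, and Perkki\"o \cite{per18} gave necessary and sufficient conditions for that formula. The idea of replacing $\dom h$ by the mapping generated by the feasible functions is due to Bouchitt\'e and Valadier \cite{bv88}. Deterministic BV functions are treated in \cite{per14,pp14} under interiority conditions. Perkki\"o and Trevi\~no-Aguilar \cite{pt18} do without interior points for c\`adl\`ag and c\`agl\`ad processes paired with random measures, assuming that $\cl\dom h$ is generated by the feasible paths. Both \cite{pp18a} and \cite{pt18} obtain adapted processes by projecting nonadapted ones. Projections destroy bounded variation, and \cite{pp18a} uses interior points to restore it. We use instead the functional Steiner point, which Sellke \cite{sel20} introduced for the online problem of chasing convex functions; see also \cite{blls19,aggt20}. It produces a nonanticipative BV path of finite cost whenever an anticipative one exists.

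Section~\ref{sec:det} is deterministic: it introduces $\Gamma$ and extends Sellke's estimate to normal integrands. Section~\ref{sec:stoch} proves the interchange rule, constructs the drift, and derives the duality results. The appendix states the facts of convex analysis that we use and proves two measurability lemmas. Numbered results of \cite{pp18a,pp18b,sel20} are quoted from the arXiv versions.

\section{Integral functionals of BV functions}\label{sec:det}

Let $X$ be the space of left-continuous functions $x:\reals\to\reals^d$ of bounded variation that are constant on $(-\infty,0]$ and on $(T,\infty)$. We write $x_{T+}$ for the last value, $Dx$ for the measure on $[0,T]$ with $x_t=x_0+Dx([0,t))$, and $\|Dx\|$ for its total variation. The closed ball of radius $r$ about the origin is denoted by $\uball_r$.

In this section, $\mu$ is a finite positive atomless measure on $[0,T]$. For a convex normal integrand $h$ (see the appendix), let
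\[
I_h(x):=\int h(x)d\mu:=\int_{[0,T]}h_t(x_t)d\mu_t .
\]
An integral is $+\infty$ if the positive part of the integrand is not integrable. Thus $I_h$ and $I_{h^+}$ have the same domain, where $h^+:=\max\{h,0\}$.

\subsection{Attainable values}

For $t\in(0,T]$, define the closed convex sets
\begin{align*}
\Gamma_t&:=\cl\{x_t\mid x\in X,\ I_h(x)<\infty\},\\
H_t&:=\cl\Big\{c\in\reals^d\ \Big|\ \int_{(s,t]}h(c)d\mu<\infty\text{ for some }s\in[0,t)\Big\}.
\end{align*}

\begin{lemma}\label{lem:solid}
If $\inte\Gamma_t\ne\emptyset$, then $\Gamma_t=H_t$.
\end{lemma}

\begin{proof}
Take $\bar x\in X$ with $I_h(\bar x)<\infty$. If $\int_{(s,t]}h(c)d\mu<\infty$, then $I_h$ stays below $+\infty$ when $\bar x$ is replaced by $c$ on $(s,t]$. Hence $H_t\subseteq\Gamma_t$. If $c\in\inte\Gamma_t$, there are $x^0,\dots,x^d\in X\cap\dom I_h$ with $c\in\inte\co\{x^0_t,\dots,x^d_t\}$. By left-continuity, $c\in\co\{x^0,\dots,x^d\}$ on some interval $(s,t]$, and there $h(c)\le\sum_ih^+(x^i)$. Thus $\Gamma_t=\cl\inte\Gamma_t\subseteq H_t$.
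\end{proof}

\subsection{Nonanticipative selection}\label{ssec:steiner}

Let $g$ be a convex normal integrand with values in $[0,+\infty]$. For $t\in[0,T]$ and $p\in\uball_1$, set
\begin{equation}\label{eq:Phi}
\Phi_t(p):=\inf\Big\{|Dx|([0,t))+\int_{[0,t)}g(x)d\mu-p\cdot x_t\ \Big|\ x\in X,\ x_0=0\Big\}.
\end{equation}
Clearly $\Phi_0=0$. Since $|Dx|([s,t))\ge p\cdot(x_t-x_s)$, the function $t\mapsto\Phi_t(p)$ is nondecreasing. Adding the objectives for $p$ and $-p$ gives
\begin{equation}\label{eq:sym}
\Phi_t(p)+\Phi_t(-p)\le2\Phi_t(0).
\end{equation}
Thus, if $\Phi_t(0)<\infty$, then $\Phi_t$ is a concave function with values in $[0,2\Phi_t(0)]$. Fix a smooth even probability density $\kappa$ supported in $\uball_{1/2}$, let $c_d:=\int|\nabla\kappa|dp$ and, for such $t$, define
\[
\hat y_t:=\int\Phi_t(p)\nabla\kappa(p)dp .
\]
This point depends only on the restrictions of $g$ and $\mu$ to $[0,t)$.

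Apart from the smoothing, $\hat y$ is the functional Steiner point of \cite{sel20}. The next theorem is a version of \cite[Theorem~4.1]{sel20}, which concerns finite integrands that are piecewise continuous in time. The proof of the variation bound is Sellke's. His proof of the second bound differentiates $\Phi$ in time; we use a duality argument that applies to any normal integrand.

\begin{theorem}\label{thm:steiner}
If $\Phi_t(0)<\infty$, then the variation of $\hat y$ on $[0,t]$ is at most $c_d\Phi_t(0)$, and
\[
\int_{[0,t)}g(\hat y)d\mu\le\Phi_t(0).
\]
\end{theorem}

\begin{proof}
For $s<s'\le t$, monotonicity gives $|\hat y_{s'}-\hat y_s|\le\int(\Phi_{s'}-\Phi_s)|\nabla\kappa|dp$. The variation is therefore at most $\int\Phi_t|\nabla\kappa|dp$, which is at most $c_d\Phi_t(0)$ by \eqref{eq:sym}.

Let $q$ be a bounded Borel function with $\int_{[0,t)}g^*(q)d\mu<\infty$. Then $g^*(q)$ is integrable on $[0,t)$, because $g^*(q)\ge x\cdot q-g(x)$ and $g(x)$ is integrable there for some $x\in X$. Take $s<s'\le t$ with $\int_{[s,s')}|q|d\mu\le1/2$, and $p\in\uball_{1/2}$. Put $Q:=\int_{[s,s')}qd\mu$ and $p_r:=p-\int_{[r,s')}qd\mu$ for $r\in[s,s']$. Since $|p_r|\le1$, Fenchel's inequality and integration by parts give, for every $x\in X$,
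\begin{align*}
|Dx|([s,s'))+\int_{[s,s')}g(x)d\mu
&\ge\int_{[s,s')}p_rdx_r+\int_{[s,s')}[x\cdot q-g^*(q)]d\mu\\
&=p\cdot x_{s'}-(p-Q)\cdot x_s-\int_{[s,s')}g^*(q)d\mu .
\end{align*}
Consequently,
\[
\Phi_{s'}(p)\ge\Phi_s(p-Q)-\int_{[s,s')}g^*(q)d\mu .
\]
Let $\psi_s:=\int\Phi_s\kappa\,dp$. Integrating against $\kappa$ and applying Taylor's formula to $\kappa$,
\begin{align*}
\psi_{s'}+\int_{[s,s')}g^*(q)d\mu\ge\int_{\uball_1}\Phi_s(p)\kappa(p+Q)dp\ge\psi_s+\hat y_s\cdot Q-K|Q|^2,
\end{align*}
where $K$ depends only on $\kappa$ and $\Phi_t(0)$.

We sum these inequalities over a partition of $[0,t]$ and let the mesh tend to zero. Since $\mu$ is atomless, the largest $\mu$-measure of an interval of the partition tends to zero. Hence the sum of the terms $|Q|^2$ tends to zero and, as $\hat y$ has bounded variation, the sum of the terms $\hat y_s\cdot Q$ tends to $\int_{[0,t)}\hat y\cdot q\,d\mu$. Together with \eqref{eq:sym}, this gives
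\[
\Phi_t(0)\ge\psi_t\ge\int_{[0,t)}[\hat y\cdot q-g^*(q)]d\mu .
\]
The choice $q=0$ is allowed, so by \eqref{eq:rw} the supremum of the right side over $q$ equals $\int_{[0,t)}g(\hat y)d\mu$.
\end{proof}

\section{Integral functionals of BV processes}\label{sec:stoch}

We work on a complete probability space $(\Omega,\F,P)$ with a filtration $(\F_t)$ satisfying the usual hypotheses. Stopping times take values in $[0,T]$. The space $\N^\infty$ consists of the adapted processes $x$ with paths in $X$ for which $x_{T+}$ is $\F_T$-measurable and $|x_0|+\|Dx\|$ is essentially bounded. We use the same symbols for spaces of $\reals^d$-valued and of scalar processes. Products and Lipschitz functions of elements of $\N^\infty$ belong to $\N^\infty$.

A set is \emph{elementary} if it is a finite union of sets $B\times(s,t]$ with $0\le s<t\le T$ and $B\in\F_s$. Such sets form an algebra that generates the predictable $\sigma$-algebra on $\Omega\times(0,T]$, and their indicators belong to $\N^\infty$.

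A random finite measure $\nu$ on $[0,T]$ is \emph{optional} if $t\mapsto\nu([0,t])$ is adapted. If $\nu$ is also positive and atomless, then $(P\otimes\nu)(A):=E\int\one_Ad\nu$ is a $\sigma$-finite measure on the predictable $\sigma$-algebra. A signed atomless optional measure $\nu$ of integrable variation is determined by $P\otimes\nu$, since a continuous martingale of finite variation is constant. Lebesgue decompositions and densities of such measures can therefore be taken predictable.

We fix a positive atomless optional measure $\mu$, not necessarily of full support, and write $\LL^p$ for the $L^p$-space of predictable processes under $\eta:=P\otimes\mu$. We also fix a predictable convex normal integrand $h$ such that each $h_t(\cdot,\omega)$ is proper. The only further assumptions on $h$ are that
\begin{equation}\label{eq:lb}
h(c)\ge c\cdot w-\alpha\quad\forall c\in\reals^d\quad\eta\text{-a.e.}
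\end{equation}
for some $w,\alpha\in\LL^1$,\footnote{In \cite{pp18a}, $w$ and $\alpha$ need not be predictable. This is no more general. If $(c^n,\beta^n)$ is a Castaing representation of $\epi h$, the inequalities $\beta^n\ge c^n\cdot w-\alpha$ are preserved when $w$ and $\alpha$ are conditioned on the predictable $\sigma$-algebra.} and that
\[
\D:=\{x\in\N^\infty\mid EI_h(x)<\infty\}
\]
is nonempty. By \eqref{eq:lb}, $h(x)\in\LL^1$ for every $x\in\D$. The sets $\Gamma_t(\omega)$ and $H_t(\omega)$ are defined for each $\omega$ as in Section~\ref{sec:det}.

\subsection{Interchange rule}

Given a nonnegative predictable convex normal integrand $g$, we define $\Phi$ for each $\omega$ by \eqref{eq:Phi}. By Lemma~\ref{lem:meas} in the appendix, $\Phi_t(p)$ is $\F_t$-measurable.

\begin{lemma}\label{lem:adapted}
For every $N\in\mathbb N$, there are a stopping time $\tau$ and $y\in\N^\infty$ such that $\int_{(0,\tau]}g(y)d\mu\le N$, and $\tau\ge t$ whenever $\Phi_t(0)\le N$.
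\end{lemma}

\begin{proof}
The process $\Phi(0)$ is adapted and nondecreasing, so $\tau:=\inf\{t\mid\Phi_t(0)>N\}\wedge T$ is a stopping time with the second property. With $\sup\emptyset:=0$, let
\[
\bar\Phi_t(p):=\sup\{\Phi_s(p)\mid s\in\mathbb Q\cap[0,t\wedge\tau)\},\qquad y_t:=\int\bar\Phi_t(p)\nabla\kappa(p)dp .
\]
The process $\bar\Phi(p)$ is adapted, left-continuous, nondecreasing and bounded by $2N$. As a monotone limit, $\bar\Phi_t$ is concave on $\uball_1$ and hence continuous on $\uball_{1/2}$. Thus $y$ is adapted and left-continuous, and its variation is at most $2Nc_d$. On $(0,\tau)$, $y$ is the left limit of $\hat y$, so the two differ at countably many times at most. Theorem~\ref{thm:steiner} gives $\int_{[0,t)}g(y)d\mu\le N$ for every $t<\tau$, and $\mu$ is atomless.
\end{proof}

The next theorem shows that adaptedness and integrability do not reduce the closure of the set of attainable values.

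\begin{theorem}\label{thm:castaing}
There is a sequence $(x^n)$ in $\D$ such that, almost surely,
\[
\Gamma_t=\cl\{x^n_t\mid n\in\mathbb N\}\quad\forall t\in(0,T].
\]
\end{theorem}

\begin{proof}
Fix $\bar x\in\D$. Let $s\in[0,T)$ be rational, let $B$ be a closed ball with rational center and radius, and let $N\in\mathbb N$. Apply Lemma~\ref{lem:adapted} to the integrand $g$ that equals $0$ on $[0,s]$ and $h^++\delta_B$ on $(s,T]$. Let $x^{s,B,N}$ be the metric projection of $y$ onto $B$ on the interval $(s,\tau\vee s]$, and $\bar x$ elsewhere. Then $x^{s,B,N}\in\N^\infty$. Since $y\in B$ $\mu$-a.e.\ on that interval,
\[
I_{h^+}(x^{s,B,N})\le N+I_{h^+}(\bar x),
\]
so $x^{s,B,N}\in\D$. Let $(x^n)$ enumerate these processes. Outside a null set, $x^n_t\in\Gamma_t$ for all $n$ and $t\in(0,T]$.

Conversely, fix $\omega$, $t\in(0,T]$ and $x\in X$ with $I_h(x,\omega)<\infty$. Let $B$ be any rational ball with $x_t\in\inte B$. There is a rational $s\in[0,t)$ such that $x\in B$ on $(s,t]$. Using $\one_{(s,\infty)}x$ in \eqref{eq:Phi} shows that $\Phi_t(0)\le N$ at $\omega$ for some $N$. Then $\tau(\omega)\ge t$, so $x^{s,B,N}_t(\omega)\in B$.
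\end{proof}

After changing $\Gamma$ on a $P$-null set and defining it suitably at $t=0$, we have $\Gamma=\cl\{x^n\}$ everywhere. In particular, $\Gamma$ is predictable and
\[
\hat h:=h+\delta_\Gamma
\]
is a predictable convex normal integrand. The following extends \cite[Theorem~4]{pp18a}. Given Theorem~\ref{thm:castaing}, its proof is a pasting argument of the kind used in \cite{bv88}.

\begin{theorem}\label{thm:interchange}
Let $\bar\mu$ be a positive atomless optional measure and $g$ a predictable convex normal integrand with $E\int|g(x)|d\bar\mu<\infty$ for all $x\in\D$. Then
\[
\inf_{x\in\D}E\int g(x)d\bar\mu=E\int\inf_{c\in\Gamma}g(c)d\bar\mu .
\]
In particular, $\inf_{x\in\N^\infty}EI_h(x)=E\int\inf_{c\in\Gamma}h(c)d\mu$.
\end{theorem}

\begin{proof}
Outside a $P\otimes\bar\mu$-null set, every $g(x^n)$ is finite, so $g$ is finite on $\co\{x^n\}\supseteq\ri\Gamma$. A convex function is continuous on the relative interior of its domain, and its infimum equals its infimum over that set. Applying this to $g+\delta_\Gamma$ gives $\inf_\Gamma g=\inf_ng(x^n)$.

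The inequality ``$\ge$'' holds because elements of $\D$ are selections of $\Gamma$ on $(0,T]$. For the converse, fix $N$ and a predictable partition $(A_n)_{n\le N}$ of $\Omega\times(0,T]$ such that $g(x^n)=\min_{i\le N}g(x^i)$ on $A_n$. In the finite measure $\sum_{n\le N}|g(x^n)|\,d(P\otimes\bar\mu)$, this partition can be approximated arbitrarily well by partitions $(A_n')$ into elementary sets. Since $\sum_n\one_{A_n'}x^n\in\D$, we get
\[
\inf_{x\in\D}E\int g(x)d\bar\mu\le E\int\min_{n\le N}g(x^n)d\bar\mu .
\]
Monotone convergence completes the proof.
\end{proof}

\subsection{Regular processes and their drifts}

Let $L^1(C)$ be the space of continuous, not necessarily adapted, processes $u$ with $E\sup_t|u_t|<\infty$. Their optional projections $\op u$ form the space $\R^1$ of \emph{regular processes}. These are c\`adl\`ag and of class $(D)$, and they include the martingales. A process $v\in\R^1$ is a \emph{quasimartingale} if
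\[
\Var(v):=\sup E\sum_i\big|E[v_{t_{i+1}}-v_{t_i}\mid\F_{t_i}]\big|
\]
is finite, the supremum being over the finite partitions of $[0,T]$. We write $\R^1_{qm}$ for the space of regular quasimartingales.

The next theorem collects known results. Part (a) is \cite[Theorem~8]{pp18b} and is essentially due to Bismut \cite{bis78}. For (b), see \cite[Remark~1]{pp18b} and \cite[Theorem~6 and Corollary~7]{pp18a}.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] With the norm $\|v\|:=\sup_\tau E|v_\tau|$, $\R^1$ is a Banach space. Its continuous linear functionals are the maps $v\mapsto E\int vdx$ with $x\in\N^\infty$ and $x_0=0$, and the dual norm is $\esssup\|Dx\|$.
\item[(b)] A regular semimartingale has a unique decomposition $v=m+a$, where $m$ is a local martingale and $a$ is adapted, continuous and of finite variation with $a_0=0$. Write $Dv$ for the measure $da$. A regular process is a quasimartingale if and only if it is a semimartingale with $E\|Dv\|<\infty$. In that case, $m$ is a martingale and $\Var(v)=E\|Dv\|$.
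\end{enumerate}
\end{theorem}

Thus $\N^\infty$ is the dual of $\V^1:=L^1(\F_0)\times\R^1$ under
\[
\langle x,v\rangle:=E\left[x_0\cdot v_{-\infty}+\int vdx\right],
\]
where $v_{-\infty}$ is the first component of $v\in\V^1$ and the second is again written $v$. (In \cite{pp18a}, the first factor is $\reals^d$, which corresponds to a trivial $\F_0$.) We give $\N^\infty$ the weak$^*$ topology and set $\V^1_{qm}:=L^1(\F_0)\times\R^1_{qm}$.

For $x\in\N^\infty$ and a c\`adl\`ag $v$, we define the integral of $x$ with respect to $v$ through integration by parts:
\[
(x\bullet v)_t:=x_{t+}\cdot v_t-x_0\cdot v_0-\int_{[0,t]}vdx .
\]
If $x$ is scalar, the formula is applied to each component of $v$. The process $x\bullet v$ depends only on the restriction of $x$ to $(0,T]$. When $v$ is a semimartingale, it is the usual stochastic integral. For $v\in\R^1$, let
\[
\ell(x,v):=E(x\bullet v)_T .
\]

\begin{lemma}\label{lem:integral}
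Let $v\in\R^1$ and $x,\lambda\in\N^\infty$ with $\lambda$ scalar.
\begin{enumerate}
\item[(a)] The process $x\bullet v$ is regular.
\item[(b)] $(\lambda x)\bullet v=\lambda\bullet(x\bullet v)=x\bullet(\lambda\bullet v)$.
\item[(c)] If $(z^n)$ is norm bounded in $\N^\infty$ and $\sup_t|z^n_t|\to0$ almost surely, then $\ell(z^n,v)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=\op u$ with $u\in L^1(C)$. The process $x\bullet u$ is continuous and
\begin{equation}\label{eq:bound}
\sup_t|(x\bullet u)_t|\le2(|x_0|+\|Dx\|)\sup_t|u_t| ,
\end{equation}
so $x\bullet u\in L^1(C)$. For a stopping time $\tau$, the variable $x_{\tau+}$ is $\F_\tau$-measurable and the measure $\one_{[0,\tau]}Dx$ is optional. Hence $(x\bullet v)_\tau$ is integrable and $E(x\bullet v)_\tau=E(x\bullet u)_\tau$. It follows that $x\bullet v-\op{(x\bullet u)}$ is a martingale, which proves (a).

The identities in (b) are pathwise. They hold when $v$ is a right-continuous step function, and they extend to c\`adl\`ag functions by uniform approximation, since \eqref{eq:bound} holds for these as well.

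For a fixed $\omega$ and a smooth function $u'$, \eqref{eq:bound} gives
\[
|(z^n\bullet u)_T|\le K\sup_t|u_t-u'_t|+\|Du'\|\sup_t|z^n_t|
\]
with $K$ independent of $n$. Thus $(z^n\bullet u)_T\to0$ almost surely, and (c) follows from \eqref{eq:bound} and dominated convergence.
\end{proof}

We record some consequences. For a regular semimartingale $v$, we have $D(x\bullet v)=x\cdot Dv$. If $v\in\R^1_{qm}$, then $x\bullet v\in\R^1_{qm}$ and $\ell(x,v)=E\int x\,d(Dv)$. Together with the definition of $\Var$, this gives
\begin{equation}\label{eq:var}
\Var(v)=\sup\{\ell(\zeta,v)\mid\zeta\in\N^\infty,\ |\zeta|\le1\}\quad\forall v\in\R^1,
\end{equation}
as in \cite[Corollary~7]{pp18a}. By definition,
\begin{equation}\label{eq:pairing}
\langle x,v\rangle=E[x_0\cdot(v_{-\infty}-v_0)+x_{T+}\cdot v_T]-\ell(x,v).
\end{equation}
As $\ell(\cdot,m)=0$ for every martingale $m$, this shows that $x\mapsto x_0$ and $x\mapsto x_{T+}$ are continuous from $\N^\infty$ to $L^\infty$ with its weak$^*$ topology. It follows that the bounded bilinear form $\ell$ is weak$^*$ continuous in its first argument.

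The integral $z\bullet v$ can be a quasimartingale when $v$ is not a semimartingale. The following lemma shows that its drift still depends locally on $z$.

\begin{lemma}\label{lem:local}
Let $v\in\R^1$ and $z\in\N^\infty$ be such that $z\bullet v\in\R^1_{qm}$. Then $(\lambda z)\bullet v\in\R^1_{qm}$ and $D((\lambda z)\bullet v)=\lambda D(z\bullet v)$ for every scalar $\lambda\in\N^\infty$. Moreover,
\[
\one_{\{z=0\}}D(z\bullet v)=0 .
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:integral}(b). Let $\phi_n(c):=(1-n|c|)^+$. The map $c\mapsto\phi_n(c)c$ is bounded by $1/n$ and, by scaling, its Lipschitz constant does not depend on $n$. For an elementary set $A$, Lemma~\ref{lem:integral}(c) thus applies to $z^n:=\one_A\phi_n(z)z$. By dominated convergence,
\[
E\int\one_A\one_{\{z=0\}}\,dD(z\bullet v)=\lim_nE\int\one_A\phi_n(z)\,dD(z\bullet v)=\lim_n\ell(z^n,v)=0 .
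\]
Hence $P\otimes(\one_{\{z=0\}}D(z\bullet v))$ vanishes on the predictable $\sigma$-algebra.
\end{proof}

Let $\Z$ be the linear span of $\D-\D$ and define
\[
\R^1_h:=\{v\in\R^1\mid z\bullet v\in\R^1_{qm}\ \ \forall z\in\Z\},\qquad\V^1_h:=L^1(\F_0)\times\R^1_h .
\]
A \emph{drift} of $v\in\R^1_h$ is a pair $(\xi,\nu)$, where $\xi$ is an $\reals^d$-valued predictable process and $\nu$ is a positive atomless optional measure carried by a predictable $\eta$-null set, such that
\begin{equation}\label{eq:drift}
D(z\bullet v)=(z\cdot\xi)(\mu+\nu)\quad\forall z\in\Z .
\end{equation}
The process $\xi$ itself need not be integrable, even pathwise.

\begin{theorem}\label{thm:drift}
Every $v\in\R^1_h$ has a drift.
\end{theorem}

\begin{proof}
Take $(x^n)$ from Theorem~\ref{thm:castaing}, let $z^n:=x^n-x^1$ and let $L_t$ be the linear span of $\{z^n_t\mid n\in\mathbb N\}$. Then $\Gamma_t-x^1_t\subseteq L_t$, so each $z\in\Z$ is almost surely a selection of $L$ on $(0,T]$. Let $\nu$ be the singular part with respect to $\mu$ of the integrable atomless optional measure
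\[
\sum_n2^{-n}(1+\Var(z^n\bullet v))^{-1}|D(z^n\bullet v)| .
\]
There are predictable processes $b^n$ with $D(z^n\bullet v)=b^n(\mu+\nu)$.

For a finite $I\subset\mathbb N$, let $M^I:=(z^i\cdot z^j)_{i,j\in I}$, with $\det M^\emptyset:=1$. The family $(z^i)_{i\in I}$ is a basis of $L$ exactly on the predictable set
\[
\{\det M^I>0\}\cap\bigcap_{n\notin I}\{\det M^{I\cup\{n\}}=0\}.
\]
These countably many sets cover $\Omega\times(0,T]$, so we can shrink them to a predictable partition $(A_I)$ of it. On $A_I$, define
\[
\xi:=\sum_{i,j\in I}(M^I)^{-1}_{ij}b^jz^i ,
\]
so that $z^i\cdot\xi=b^i$ there for all $i\in I$.

To verify \eqref{eq:drift}, fix $z\in\Z$ and $I$. The scalar processes
\[
\gamma:=\det M^I\quad\text{and}\quad\lambda^i:=\sum_{j\in I}(\adj M^I)_{ij}\,z^j\cdot z
\]
are polynomials in the components of elements of $\N^\infty$, so they belong to $\N^\infty$. By Cramer's rule, $z':=\gamma z-\sum_{i\in I}\lambda^iz^i$ vanishes on $A_I$. By Lemma~\ref{lem:local}, $z'\bullet v\in\R^1_{qm}$ and $D(z'\bullet v)$ vanishes on $A_I$. Thus, on $A_I$,
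\[
\gamma D(z\bullet v)=\sum_{i\in I}\lambda^ib^i(\mu+\nu)=\sum_{i\in I}\lambda^i(z^i\cdot\xi)(\mu+\nu)=\gamma(z\cdot\xi)(\mu+\nu).
\]
Since $\gamma>0$ on $A_I$, the claim follows.
\end{proof}

\subsection{Duality}

Let $k_0$ and $k_T$ be convex normal integrands with respect to $\F_0$ and $\F_T$. As in \cite{pp18a}, we assume that $Ek_0$ and $Ek_T$ are proper on the corresponding spaces $L^\infty$, and $Ek_0^*$ and $Ek_T^*$ on the corresponding spaces $L^1$. Let
\[
Ef(x):=EI_h(x)+Ek_0(x_0)+Ek_T(x_{T+}).
\]

\begin{theorem}\label{thm:main}
The function $Ef$ is proper and closed on $\N^\infty$, and $(Ef)^*=+\infty$ outside $\V^1_h$. If $v\in\V^1_h$, then, for any drift $(\xi,\nu)$ of $v$ and any $\bar x\in\D$,
\begin{multline*}
(Ef)^*(v)=E\Big[\int[\hat h^*(-\xi)+\bar x\cdot\xi]d\mu+\int[\sigma_\Gamma(-\xi)+\bar x\cdot\xi]d\nu-(\bar x\bullet v)_T\\
+k_0^*(v_{-\infty}-v_0)+k_T^*(v_T)\Big].
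\end{multline*}
For $x\in\dom Ef$, we have $v\in\partial Ef(x)$ if and only if $v\in\V^1_h$ and one, or equivalently every, drift of $v$ satisfies almost surely
\begin{align*}
-\xi&\in\partial\hat h(x)\quad\mu\text{-a.e.},\\
-\xi&\in N_\Gamma(x)\quad\nu\text{-a.e.},\\
v_{-\infty}-v_0&\in\partial k_0(x_0),\\
v_T&\in\partial k_T(x_{T+}).
\end{align*}
\end{theorem}

\begin{proof}
The values $x_0$ and $x_{T+}$ and the restriction of $x$ to $(0,T]$ can be chosen independently of each other. Hence $Ef$ is proper and, by \eqref{eq:pairing} and \eqref{eq:rw},
\begin{equation}\label{eq:split}
(Ef)^*(v)=G(v)+Ek_0^*(v_{-\infty}-v_0)+Ek_T^*(v_T),
\end{equation}
where
\[
G(v):=\sup_{x\in\D}\{-\ell(x,v)-EI_h(x)\}.
\]

For $q\in\LL^1$, let $v^q$ be the optional projection of $t\mapsto\int_{(t,T]}qd\mu$. Then $v^q\in\R^1_{qm}$, $v^q_T=0$ and $Dv^q=-q\mu$, so
\begin{equation}\label{eq:vq}
E\int x\cdot q\,d\mu=-\ell(x,v^q)\quad\forall x\in\N^\infty .
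\end{equation}
Since $h^*(w)\le\alpha$, \eqref{eq:rw} gives
\begin{equation}\label{eq:biconj}
EI_h(x)=\sup_{q\in\LL^1}\left\{E\int x\cdot q\,d\mu-EI_{h^*}(q)\right\}\quad\forall x\in\LL^\infty .
\end{equation}
Thus $EI_h$ is a supremum of continuous affine functions on $\N^\infty$. The same is true of $Ek_0(x_0)$ and $Ek_T(x_{T+})$, so $Ef$ is closed.

Assume that $G(v)<\infty$, and let $x,x'\in\D$ and $z:=x-x'$. For every elementary set $A$, we have $x'+\one_Az\in\D$, so
\[
-\ell(\one_A,z\bullet v)=-\ell(\one_Az,v)\le G(v)+\ell(x',v)+EI_{h^+}(x)+EI_{h^+}(x').
\]
Exchanging $x$ and $x'$ gives a bound in the other direction, again independent of $A$. Each expectation in the definition of $\Var(z\bullet v)$ has the form $\ell(\one_A,z\bullet v)-\ell(\one_{A'},z\bullet v)$ with elementary $A$ and $A'$. Hence $z\bullet v\in\R^1_{qm}$, and $v\in\R^1_h$ by linearity.

Now let $v\in\R^1_h$ have a drift $(\xi,\nu)$, and let $A_0$ be a predictable $\eta$-null set that carries $\nu$. Define
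\[
g(c):=\begin{cases}
h(c)+(c-\bar x)\cdot\xi&\text{outside }A_0,\\
(c-\bar x)\cdot\xi&\text{on }A_0 .
\end{cases}
\]
By \eqref{eq:drift}, $g(x)$ is $P\otimes(\mu+\nu)$-integrable for every $x\in\D$, and
\[
\ell(x,v)+EI_h(x)=\ell(\bar x,v)+E\int g(x)d(\mu+\nu).
\]
Theorem~\ref{thm:interchange} yields
\[
G(v)=-\ell(\bar x,v)-E\int\inf_{c\in\Gamma}g(c)d(\mu+\nu).
\]
Here $-\inf_\Gamma g$ equals $\hat h^*(-\xi)+\bar x\cdot\xi$ outside $A_0$ and $\sigma_\Gamma(-\xi)+\bar x\cdot\xi$ on $A_0$. This proves the formula for the conjugate.

Finally, let $x\in\dom Ef$ and $v\in\V^1_h$. Taking $\bar x=x$ and using \eqref{eq:pairing}, we see that $Ef(x)+(Ef)^*(v)-\langle x,v\rangle$ is the expectation of
\begin{multline*}
\int[\hat h(x)+\hat h^*(-\xi)+x\cdot\xi]d\mu+\int[\delta_\Gamma(x)+\sigma_\Gamma(-\xi)+x\cdot\xi]d\nu\\
+[k_0(x_0)+k_0^*(v_{-\infty}-v_0)-x_0\cdot(v_{-\infty}-v_0)]\\
+[k_T(x_{T+})+k_T^*(v_T)-x_{T+}\cdot v_T].
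\end{multline*}
Each bracket is nonnegative by Fenchel's inequality, and it vanishes exactly when the corresponding inclusion holds.
\end{proof}

For $v\in\R^1_{qm}$, write $Dv=(dv/d\mu)\mu+(dv/d|Dv^s|)|Dv^s|$ for the Lebesgue decomposition of $Dv$ with respect to $\mu$.

\begin{corollary}\label{cor:qm}
If $v\in\V^1_{qm}$, then \eqref{eq:split} holds with
\[
G(v)=E\left[\int\hat h^*(-dv/d\mu)d\mu+\int\sigma_\Gamma(-dv/d|Dv^s|)d|Dv^s|\right].
\]
\end{corollary}

\begin{proof}
Let $\nu:=|Dv^s|$ and let $\xi$ be the density of $Dv$ with respect to $\mu+\nu$. Then $(\xi,\nu)$ is a drift and $\ell(\bar x,v)=E\int\bar x\cdot\xi\,d(\mu+\nu)$, so the terms containing $\bar x$ cancel.
\end{proof}

\subsection{Necessary and sufficient conditions}

We consider two Slater conditions.
\begin{enumerate}
\item[(S$_0$)] For almost every $\omega$, there are $x\in X$ and $r>0$, both depending on $\omega$, such that $I_h(x+c,\omega)<\infty$ for all $c\in\uball_r$.
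\item[(S)] There are $x\in\N^\infty$ and $r>0$ such that $EI_h(x+c)<\infty$ for all $c\in\uball_r$.
\end{enumerate}
Let $e^1,\dots,e^{2d}$ be the coordinate unit vectors and their negatives. By convexity, each condition is equivalent to the one where $c$ ranges only over the vectors $re^j$.

The necessity part of the next theorem uses the compactness of randomized stopping times, which goes back to Baxter and Chacon \cite{bc77}. Averages of stopping times were combined with mean variation by Beiglb\"ock and Siorpaes \cite{bs14} in their proof of the Bichteler--Dellacherie theorem.

\begin{theorem}\label{thm:slater}
\begin{enumerate}
\item[(a)] The domain of $(Ef)^*$ consists of semimartingales if and only if {\rm(S$_0$)} holds.
\item[(b)] The domain of $(Ef)^*$ consists of quasimartingales if and only if {\rm(S)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Adding a martingale to $v$ does not change $G(v)$. By doing so and then choosing $v_{-\infty}$, we can make the last two terms of \eqref{eq:split} finite. It is therefore enough to prove the statements for $\dom G$, which is contained in $\R^1_h$.

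\emph{Sufficiency.} Under (S), the constants $e^j$ belong to $\Z$, so $\R^1_h=\R^1_{qm}$.

Assume (S$_0$). Apply Lemma~\ref{lem:adapted} to $g^n(c):=\sum_jh^+(c+e^j/n)$ with $N=n$, and call the result $(\tau_n,y^n)$. If $\omega$, $x$ and $r$ are as in (S$_0$) and $n\ge1/r$, then $g^n(x)\le2d\sum_jh^+(x+re^j)$. The values $\Phi_T(0)$ associated with the $g^n$ are thus bounded for large $n$. Hence, almost surely, $\tau_n=T$ for all large $n$. Fix $\bar x\in\D$. The process that equals $y^n+e^j/n$ on $(0,\tau_n]$ and $\bar x$ elsewhere belongs to $\D$ for each $j$. Taking differences, $\one_{(0,\tau_n]}e^j\in\Z$. Every $v\in\R^1_h$ is therefore a quasimartingale when stopped at $\tau_n$, so it is a semimartingale.

\emph{Necessity.} For $\epsilon\ge0$, let $\Lambda_\epsilon$ be the set of scalar nonincreasing $\lambda\in\N^\infty$ with
\[
\lambda_0=1,\qquad\lambda_{T+}\ge0,\qquad E\lambda_{T+}\ge1-\epsilon .
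\]
Monotonicity means that $E\int\op u\,d\lambda\le0$ for all nonnegative $u\in L^1(C)$. Thus $\Lambda_\epsilon$ is convex, bounded and closed, and hence weak$^*$ compact. Define
\[
\varphi_\epsilon(v):=\inf_{\lambda\in\Lambda_\epsilon}\Var(\lambda\bullet v)=\inf_{\lambda\in\Lambda_\epsilon}\ \sup_{\zeta\in\N^\infty,\,|\zeta|\le1}\ell(\lambda\zeta,v),
\]
where we used \eqref{eq:var} and Lemma~\ref{lem:integral}.

For a fixed $\zeta$, the function $\ell(\lambda\zeta,v)=\ell(\lambda,\zeta\bullet v)$ is continuous in $\lambda$, and it is Lipschitz in $v$ uniformly over $\Lambda_\epsilon$. It is thus jointly continuous, and by compactness $\varphi_\epsilon$ is lower semicontinuous on $\R^1$. If $\lambda,\lambda'\in\Lambda_\epsilon$, then $\lambda\lambda'\in\Lambda_{2\epsilon}$, so
\begin{equation}\label{eq:subadd}
\varphi_{2\epsilon}(av+a'v')\le|a|\varphi_\epsilon(v)+|a'|\varphi_\epsilon(v')\quad\forall a,a'\in\reals .
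\end{equation}

We have $\Lambda_0=\{1\}$, so $\varphi_0=\Var$ is finite on $\R^1_{qm}$. If $\epsilon>0$, then $\varphi_\epsilon$ is finite at every regular semimartingale $v$. Indeed, let $\tau:=\inf\{t\mid|Dv|([0,t])\ge n\}\wedge T$ and $\lambda:=1-\one_{\{\tau<T\}}\one_{(\tau,\infty)}$. Then $\Var(\lambda\bullet v)\le n$, and $\lambda\in\Lambda_\epsilon$ for large $n$. We will prove the following.

\smallskip
\noindent\emph{Claim. If $\varphi_\epsilon$ is finite on $\dom G$, then there are $z\in\N^\infty$, $\lambda\in\Lambda_{2\epsilon}$ and $r>0$ such that $z+r\lambda e^j\in\D$ for all $j$.}
\smallskip

For $\epsilon=0$, the conclusion is (S), which proves (b). For $\epsilon>0$, the point $z_t+r\lambda_{T+}e^j$ lies between $z_t-r\lambda_te^j$ and $z_t+r\lambda_te^j$, so $I_h(z+r\lambda_{T+}e^j)<\infty$ almost surely. The property in (S$_0$) thus holds almost surely on $\{\lambda_{T+}>0\}$, a set of probability at least $1-2\epsilon$. Letting $\epsilon\to0$ proves (a). We prove the claim in three steps.

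\emph{Step 1: a uniform bound.} The function $G$ is convex and lower semicontinuous. By \eqref{eq:vq} and Fenchel's inequality,
\begin{equation}\label{eq:Gq}
G(v^q)\le EI_{h^*}(q)\quad\forall q\in\LL^1,
\end{equation}
so $G(v^w)<\infty$. Since $\D\neq\emptyset$, we also have $G(v)\ge-K(1+\|v\|)$ for some $K$. The complete metric space $\epi G$ is the union of its closed subsets $\{(v,\beta)\mid\varphi_\epsilon(v)\le N\}$. By Baire's theorem, there are $(v^0,\beta^0)\in\epi G$, $\delta\in(0,1]$ and $N\ge1$ such that $\varphi_\epsilon(v)\le N$ whenever $(v,\beta)\in\epi G$ and $\|v-v^0\|+|\beta-\beta^0|\le\delta$.

Given $v\in\dom G$, let $\theta:=\delta/(1+\|v-v^0\|+|G(v)-\beta^0|)$. Then $\varphi_\epsilon((1-\theta)v^0+\theta v)\le N$, so \eqref{eq:subadd} gives $\varphi_{2\epsilon}(v)\le2N/\theta$. As $|G(v)|\le G(v)+2K(1+\|v\|)$, there are $r,R>0$ with
\begin{equation}\label{eq:baire}
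r\varphi_{2\epsilon}(v)\le G(v)+R\|v\|+R\quad\forall v\in\dom G .
\end{equation}

\emph{Step 2: rapid switching.} The set $\Q:=\{q\in\LL^1\mid EI_{h^*}(q)<\infty\}$ is convex and contains $w$. If $q\in\Q$, then $h^*(q)\in\LL^1$, because $h^*(q)\ge\bar x\cdot q-h(\bar x)$ for $\bar x\in\D$. By \eqref{eq:Gq} and \eqref{eq:baire},
\begin{equation}\label{eq:single}
r\inf_{\lambda\in\Lambda_{2\epsilon}}E\int\lambda|q|d\mu\le EI_{h^*}(q)+R\|v^q\|+R\quad\forall q\in\Q .
\end{equation}
For $j=1,\dots,2d$, let $A^{n,j}$ be the predictable set where $\lceil n\mu([0,t])\rceil\equiv j$ modulo $2d$. We have
\begin{equation}\label{eq:chatter}
E\sup_t\left|\int_{[0,t]}\Big(\one_{A^{n,j}}-\frac1{2d}\Big)b\,d\mu\right|\to0\quad\forall b\in\LL^1 .
\end{equation}
To see this, fix $\omega$. For $b=\one_{[0,s]}$, the change of variables $t\mapsto\mu([0,t])$ shows that the supremum is at most $1/n$. Step functions are dense in $L^1(\mu)$, so the supremum tends to zero for every $b\in L^1(\mu)$. It is bounded by $\int|b|d\mu$, so \eqref{eq:chatter} follows by dominated convergence.

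Let $q^1,\dots,q^{2d}\in\Q$, let $\bar q$ be their average, and set $q_n:=\sum_j\one_{A^{n,j}}q^j\in\Q$. Applying \eqref{eq:chatter} to $q^j$, $h^*(q^j)$ and $|q^j|$, we get $\|v^{q_n}-v^{\bar q}\|\to0$ and
\[
EI_{h^*}(q_n)\to\frac1{2d}\sum_jEI_{h^*}(q^j),\qquad E\int\lambda|q_n|d\mu\to\frac1{2d}\sum_jE\int\lambda|q^j|d\mu .
\]
Integration by parts shows that the last convergence is uniform in $\lambda\in\Lambda_{2\epsilon}$. Passing to the limit in \eqref{eq:single},
\begin{equation}\label{eq:multi}
\inf_{\lambda\in\Lambda_{2\epsilon}}\frac1{2d}\sum_jE\int[r\lambda|q^j|-h^*(q^j)]d\mu-R\|v^{\bar q}\|\le R .
\end{equation}

\emph{Step 3: minimax.} The set $U:=\{z\in\N^\infty\mid z_0=0,\ \|Dz\|\le R\text{ a.s.}\}$ is convex and weak$^*$ compact. For $z\in U$, \eqref{eq:vq} reads $E\int z\cdot\bar q\,d\mu=E\int v^{\bar q}dz$. By Theorem~\ref{thm:known}(a), the minimum of this over $U$ is $-R\|v^{\bar q}\|$. Define
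\[
\mathcal L(z,\lambda;q^1,\dots,q^{2d}):=\frac1{2d}\sum_jE\int[(z+r\lambda e^j)\cdot q^j-h^*(q^j)]d\mu .
\]
This function is finite, affine and continuous in $(z,\lambda)\in U\times\Lambda_{2\epsilon}$, and concave on $\Q^{2d}$. By \eqref{eq:multi}, its minimum over $(z,\lambda)$ is at most $R$ at every point of $\Q^{2d}$. The minimax theorem \eqref{eq:fan} gives a single $(z,\lambda)$ with $\sup_{\Q^{2d}}\mathcal L(z,\lambda;\cdot)\le R$. By \eqref{eq:biconj}, this means that
\[
\frac1{2d}\sum_jEI_h(z+r\lambda e^j)\le R,
\]
which proves the claim.
\end{proof}

We return to \eqref{eq:pp}. Let $S:=\cl\dom h$. The recession function of $h^*$ is $\sigma_S$, so the term in \eqref{eq:pp} is
\begin{equation}\label{eq:J}
J_{h^*}(-Dv)=\int h^*(-dv/d\mu)d\mu+\int\sigma_S(-dv/d|Dv^s|)d|Dv^s| .
\end{equation}

\begin{theorem}\label{thm:iff}
Formula \eqref{eq:pp} holds for all $v\in\V^1$ if and only if {\rm(S)} holds and, almost surely,
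\begin{equation}\label{eq:R}
\cl\dom h_t=H_t\quad\text{for all but countably many }t\in(0,T].
\end{equation}
In that case $\V^1_h=\V^1_{qm}$, and the first two subdifferential conditions of Theorem~\ref{thm:main} become
\[
-dv/d\mu\in\partial h(x)\quad\mu\text{-a.e.},\qquad-dv/d|Dv^s|\in N_S(x)\quad|Dv^s|\text{-a.e.}
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:slater}(b), the second line of \eqref{eq:pp} is equivalent to (S), so we may assume (S). Then $\V^1_h=\V^1_{qm}$. Almost surely, $\inte\Gamma_t\ne\emptyset$ for all $t\in(0,T]$, so $\Gamma=H$ there by Lemma~\ref{lem:solid}. Thus \eqref{eq:R} says that almost all sections of the predictable set $A:=\{\Gamma\ne S\}$ are countable. Adding martingales as in the previous proof, we see that the first line of \eqref{eq:pp} is equivalent to
\begin{equation}\label{eq:GJ}
G(v)=EJ_{h^*}(-Dv)\quad\forall v\in\R^1_{qm}.
\end{equation}
If the sections of $A$ are countable, the atomless measures $\mu$ and $Dv$ do not charge $A$. Outside $A$, we have $\hat h=h$ and $\Gamma=S$. Corollary~\ref{cor:qm} then gives \eqref{eq:GJ}, and Theorem~\ref{thm:main} gives the subdifferential conditions.

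Conversely, assume \eqref{eq:GJ}. We first show that $\eta(A)=0$. Taking $v=v^q$ in Corollary~\ref{cor:qm} gives $EI_{\hat h^*}=EI_{h^*}$ on $\LL^1$. Since \eqref{eq:biconj} holds for $\hat h$ too, $EI_{\hat h}=EI_h$ on $\LL^\infty$. Let $(c^n,\beta^n)$ be a Castaing representation of $\epi h$, let $\bar x\in\D$, and let $B$ be a predictable set of finite $\eta$-measure on which $c^n$ and $\beta^n$ are bounded. Then $EI_h(\one_Bc^n+\one_{B^c}\bar x)<\infty$, so $c^n\in\Gamma$ $\eta$-a.e.\ on $B$. Hence $S\subseteq\Gamma$ $\eta$-a.e. The opposite inclusion holds $\eta$-a.e.\ by Theorem~\ref{thm:castaing}.

Suppose that \eqref{eq:R} fails. The set $A$ is the union of the predictable sets
\[
\{\dist(c,S)<\dist(c,\Gamma)\le n\}\quad\text{and}\quad\{\dist(c,\Gamma)<\dist(c,S)\le n\}
\]
over $c\in\mathbb Q^d$ and $n\in\mathbb N$. By Lemma~\ref{lem:carry}, one of them, say $A'$, carries a positive atomless optional measure $\nu$ with $0<E\nu([0,T])<\infty$. Assume that $A'$ is of the first kind; otherwise exchange $S$ and $\Gamma$ in what follows. Let $\pi$ be the metric projection of $c$ onto $\Gamma$ and put $\zeta:=\one_{A'}(c-\pi)$. This is a bounded predictable process and, on $A'$,
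\[
\sigma_\Gamma(\zeta)=\zeta\cdot c-|\zeta|^2<\zeta\cdot c-|\zeta|\dist(c,S)\le\sigma_S(\zeta).
\]
The left side is bounded, so $E\int\sigma_\Gamma(\zeta)d\nu<E\int\sigma_S(\zeta)d\nu$.

Let $v_t:=v^w_t-\int_{[0,t]}\zeta d\nu$. Since $\eta(A)=0$, the measure $\nu$ is singular with respect to $\mu$, and Corollary~\ref{cor:qm} gives
\[
G(v)=EI_{h^*}(w)+E\int\sigma_\Gamma(\zeta)d\nu\ne EI_{h^*}(w)+E\int\sigma_S(\zeta)d\nu=EJ_{h^*}(-Dv),
\]
as $EI_{h^*}(w)$ is finite. This contradicts \eqref{eq:GJ}.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem~8]{pp18a} imply (S) and \eqref{eq:R}, so that result is contained in Theorems~\ref{thm:main} and~\ref{thm:iff}. Indeed, the upper bound near the interior point gives (S), and the inclusion $\Gamma\subseteq S$ is one of the hypotheses. If $c\in\inte S_t$, then by left inner semicontinuity and convexity a fixed ball around $c$ lies in $\dom h$ on some interval $(s,t]$. Replacing the interior point by $c$ on $(s,t]$ gives another uniformly interior path, which has finite cost by hypothesis. Thus $S=\Gamma=H$ on $(0,T]$.
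\end{remark}

In the following examples, $\mu$ is the Lebesgue measure and $W$ is a Brownian motion.

\begin{example}
Let $d=1$ and $h_t(c)=\exp(cW_t^2)$. Then $H_t=\dom h_t=\reals$, and (S) holds with $x=0$ and $r=1/(4T)$. Thus \eqref{eq:pp} is valid. The hypotheses of \cite{pp18a} fail, because $EI_h$ is infinite at the constant $1/T$.
\end{example}

\begin{example}
Let $d=1$ and $h_t=\delta_{[-t,t]}$. Then $\Gamma_t=[-t,t]$ and (S$_0$) fails. The function $v_t=t\sin(1/t)$ has infinite variation, so it is not a semimartingale. It has the drift $(\dot v,0)$, and Theorem~\ref{thm:main} gives $G(v)=\int_0^Tt|\dot v_t|dt<\infty$.

If instead $h_t=\delta_{[-\rho,\rho]}$, where $\rho$ is $\F_0$-measurable and uniform on $(0,1)$, then (S$_0$) holds and (S) fails. All elements of $\dom(Ef)^*$ are then semimartingales, but some are not quasimartingales.
\end{example}

\begin{example}
Let $d=2$ and let $h_t$ be the indicator of the line spanned by $(1,b_t)$, where $b$ is continuous and adapted. A path $x=(x',x'')\in X$ has finite cost exactly when $x''=bx'$ on $(0,T]$. If $b\in\N^\infty$, then $\Gamma=\dom h$, and $G$ is the indicator of the set of those $v$ for which $(1,b)\bullet v$ is a martingale. The second component of such a $v$ can be any regular process.

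If $b=W$, then $x'_t\ne0$ would force $W$ to have finite variation on an interval to the left of $t$. Hence $\Gamma=\{0\}$ and $G=0$, although $\dom h$ is a continuous mapping.
\end{example}

\section{Appendix}

\subsection{Duality and integral functionals}

The conjugate of a function $g$ on a space in separating duality with another is $g^*(v)=\sup_x\{\langle x,v\rangle-g(x)\}$. For a proper $g$, we have $v\in\partial g(x)$ exactly when Fenchel's inequality $g(x)+g^*(v)\ge\langle x,v\rangle$ is an equality. For a closed convex set $C$, we write $\delta_C$ for the function that is $0$ on $C$ and $+\infty$ elsewhere, $\sigma_C=\delta_C^*$ for the support function and $N_C=\partial\delta_C$ for the normal cone.

An extended real-valued function $g$ on $\reals^d\times\Xi$, where $\Xi$ is a measurable space, is a \emph{normal integrand} if its epigraph is a closed-valued measurable mapping on $\Xi$. A nonempty closed-valued mapping is measurable if and only if it has a \emph{Castaing representation}, that is, a sequence of measurable selections that is dense at each point. We refer to \cite[Chapter~14]{rw98} for this and for the measurability of sums, conjugates, distances and metric projections. If $\rho$ is a $\sigma$-finite measure on $\Xi$ and $p\in[1,\infty]$, then by \cite[Theorem~14.60]{rw98},
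\begin{equation}\label{eq:rw}
\inf_{u\in L^p(\rho)}\int g(u)d\rho=\int\inf_{c\in\reals^d}g(c)d\rho,
\end{equation}
provided that the left side is not $+\infty$.

We also use the minimax theorem of \cite{fan53}. Let $K$ be a nonempty compact convex set in a Hausdorff topological vector space and $Q$ a nonempty convex set. If $\mathcal L:K\times Q\to\reals$ is convex and lower semicontinuous in the first argument and concave in the second, then
\begin{equation}\label{eq:fan}
\min_K\sup_Q\mathcal L=\sup_Q\min_K\mathcal L .
\end{equation}

\subsection{Measurability}

Both lemmas below use the projection and selection theorem \cite[III.44--45]{dm}. It says that if $\mathcal G$ is a $P$-complete $\sigma$-algebra and $Y$ is a compact metric space, then the projection on $\Omega$ of a set in $\mathcal G\otimes\B(Y)$ belongs to $\mathcal G$, and the set has a $\mathcal G$-measurable selection over that projection.

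\begin{lemma}\label{lem:meas}
If $g$ is a nonnegative predictable convex normal integrand, then $\Phi_t(p)$ is $\F_t$-measurable.
\end{lemma}

\begin{proof}
The set $X_n:=\{x\in X\mid x_0=0,\ \|Dx\|\le n\}$ is compact and metrizable under weak$^*$ convergence of $Dx$. The map $x\mapsto|Dx|([0,t))$ is lower semicontinuous on $X_n$. The map $x\mapsto x_s$ is Borel, because $\one_{[0,s)}$ is a bounded pointwise limit of continuous functions. By left-continuity, $(x,s)\mapsto x_s$ is Borel as well.

Restricted to $[0,t]$, the integrand $g$ is $\B(\reals^d)\otimes\F_t\otimes\B([0,t])$-measurable and $\mu$ is an $\F_t$-measurable kernel. The objective in \eqref{eq:Phi} is thus $\F_t\otimes\B(X_n)$-measurable. The set $\{\Phi_t(p)<\beta\}$ is the union over $n$ of the projections of the sets where the objective is less than $\beta$, so it belongs to $\F_t$.
\end{proof}

The last lemma is a classical fact from the general theory of processes. We include its short proof.

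\begin{lemma}\label{lem:carry}
Let $A$ be a predictable set. Either almost all sections $A_\omega$ are countable, or $A$ carries a positive atomless optional measure $\nu$ with $0<E\nu([0,T])<\infty$.
\end{lemma}

\begin{proof}
Let $Y$ be the compact metric space of probability measures on $[0,T]$. A measure $\theta\in Y$ is atomless exactly when $\theta\otimes\theta$ vanishes on the diagonal. Hence
\[
\{(\omega,\theta)\mid\theta\text{ is atomless and }\theta(A_\omega)=1\}
\]
belongs to $\F\otimes\B(Y)$. Every uncountable Borel set contains a Cantor set, so the projection of this set is $\Omega':=\{\omega\mid A_\omega\text{ is uncountable}\}$.

If $P(\Omega')>0$, take a measurable selection $\theta$ on $\Omega'$ and put $\theta=0$ elsewhere. Let $\nu$ be its dual predictable projection \cite[Chapter~VI]{dm}, so that $E\int\one_Bd\nu=E\int\one_Bd\theta$ for all predictable $B$. Then $\nu$ is carried by $A$ and $E\nu([0,T])=P(\Omega')$. The atoms of $\nu$ form a predictable set with countable sections. Since $\theta$ does not charge it, neither does $\nu$.
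\end{proof}

\end{document}
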